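# Odd blocks with hidden kinks: the first bit of a long string takes exp(Θ(1/p)) deletion traces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many deletion traces are needed to recover the first bit of an arbitrarily long binary string. As the retention probability $p$ tends to zero, the answer is $\exp(\Theta(1/p))$. The lower bound holds for every procedure using complete traces, at every length $n\ge e^{1/p}$, and comes from an explicit pair of strings. We also show that the latest-anchor induction for trace reconstruction recovers the first $d$ bits from $\exp(p^{-1}(2+\log d)^{O(1)})$ traces, whatever the length. In this length-free form its factor $p^{-1}$ is therefore optimal. The results do not decide whether that factor is necessary for strings of length $\exp(p^{-o(1)})$.

## Bound and comparison

A trace of a binary string is the subsequence left when each symbol is kept independently with probability $p$. Write $q=1-p$. The reconstructor knows $p$ and the length $n$, sees independent complete traces, and has unlimited computation. Let $T(d,p)$ be the least number of traces that suffices, for every $n\ge d$, to recover the first $d$ bits of each $x\in\{0,1\}^n$ with probability at least $2/3$. Logarithms are natural unless a base is shown.

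Let
$$V_m=(01)^1(10)^3(01)^5(10)^7\cdots$$
with $m$ blocks, and let $\overline V_m$ be its bitwise complement.

**Theorem 1.** *There are absolute constants $c,C,p_0>0$ with the following properties.*

*(a) For $0<p\le p_0$ and every integer $m\ge p^{-2}$, the trace laws of*
$$V_m(10)^{m^3}\qquad\text{and}\qquad \overline V_m(10)^{m^3}$$
*have total variation distance at most $C(me^{-c/p}+m^{-1/16})$.*

*(b) For $0<p\le p_0$ and every $n\ge e^{1/p}$, recovering the first bit of a worst-case string of length $n$ with probability $2/3$ requires at least $e^{c/p}$ traces.*

*(c) For $0<p\le1$ and $d\ge1$, we have $T(d,p)\le\exp\big(Cp^{-1}(1+\log d)^C\big)$.*

Thus $\log T(d,p)=\Theta(1/p)$ as $p\to0$ for each fixed $d$, and $\log T(d,p)=p^{-1+o(1)}$ whenever $\log d\le p^{-o(1)}$. Also, $T(d,p)$ is quasipolynomial in $d$ exactly when $1/p$ is at most polylogarithmic in $d$.

Burudgunte, Valiant and Wang [4] reconstruct a whole string from $\exp(p^{-7/3}(\log n)^{O(1)})$ traces. OpenAI [1] lowers this to $\exp(O(p^{-1}(\log n)^3(1+\log\log 2n)^6))$. Both arguments work outward from the first mismatch between two candidates. Part (c) adapts the second argument to remove its dependence on $n$, at the price of a larger logarithmic power. Part (b), our main result, shows that no length-free argument can improve the dependence on $p$. Since our hard strings have $\log n\asymp1/p$, we do not rule out trading some of $p^{-1}$ for further powers of $\log n$.

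The lower bounds for unrestricted procedures in [6, 7, 3] hide a discrepancy inside a long common background, so they do not apply to the first bit. The strongest, $n^{c\log(q^3\log n)}$ in [3], stays bounded as $p\to0$ with $n$ fixed. De, O'Donnell and Servedio [5] obtain $\exp(\Omega(1/p))$ at $n\asymp p^{-2}$, but only for mean-based procedures. The stretched-exponential bound of [9] concerns strings of probabilities.

The best first-bit bound we know how to derive from earlier work is $\exp(\exp(\Omega(\sqrt{\log(1/p)})))$. It uses strings of length about $1/(2p)$ with equal subsequence counts, constructed by Dudík and Schulman [8], with their common prefix removed.

The odd block lengths were suggested by Uhrig's decoupling sequence [10] and its universality, proved by Yang and Liu [11]. That sequence switches at generally irrational times proportional to $\sin^2(j\pi/2M)$. Our polynomial base is a one-ended analogue with switching times $j^2$. It controls only $O(1/p)$ blocks, and stopping there would expose the ends of the strings. The main work is to carry the cancellation through exponentially many blocks, until their boundaries are faint enough to stop. We use the alternating background of Holden and Lyons [6], and a second-moment comparison of two hidden paths in the spirit of [12].

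## Trace laws and alternating words

Until the last section, $p$ is smaller than a suitable absolute constant. The letters $c,C$ denote positive absolute constants that may change between occurrences.

We work in the Banach algebra of summable complex functions on finite binary words, with concatenation as product and the $\ell^1$ norm $\|\cdot\|$. The trace law $\mu(w)$ satisfies
$$\mu(ww')=\mu(w)\mu(w'),\qquad \|\mu(w)\|=1,\qquad \|\mu(w)-1\|\le2p|w|.$$
Put $Q=\mu(01)$ and $R=\mu(10)$. Deleting the first symbol of $(01)^t$ or the last symbol of $(10)^t$ gives the same word, so
$$\|Q^t-R^t\|\le4p.\tag{1}$$

Define complex powers by the binomial series. For integers $t\ge1$, $h\ge0$ and complex $|z|\le4/p$,
$$\|Q^{t+h}-Q^t\|\le Ch\sqrt{p/t},\tag{2}$$
$$\|Q^{t+z}\|\le\exp\big(C/(1+pt)\big).\tag{3}$$
The same bounds hold for $R$.

To prove them, write $Q=q^2+p'U$, where $p'=1-q^2$ and $U$ is a probability law. If $(b_j)$ is the law $\mathrm{Bin}(t,p')$, then
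$$Q^t=\sum_jb_jU^j,\qquad Q^{t-1}(Q-1)=\sum_jb_j\frac{j-tp'}{tq^2}\,U^j .$$
The fraction has mean zero and variance $O(p/t)$ under $(b_j)$. Hence $\|Q^{t-1}(Q-1)\|\le C\sqrt{p/t}$, which gives (2). Splitting $Q^{t-1}$ into two nearly equal powers also gives $\|Q^{t-1}(Q-1)^2\|\le Cp/t$.

The binomial series shows that $\|Q^z\|\le C$ and that $Q^{1+z}=Q+z(Q-1)+(Q-1)^2Y$ with $\|Y\|\le C/p^2$. By Cauchy–Schwarz under $(b_j)$,
$$\|Q^{t+z}\|\le(1+C|z|^2p/t)^{1/2}+C/(pt)\le1+C/(pt).$$
Together with $\|Q^{t+z}\|\le\|Q^z\|\le C$, this proves (3).

A *kink* of $w$ is an index $j$ with $w_j=w_{j+1}$. Cutting after each kink divides $w$ into alternating *pieces*. Let $\operatorname{alt}(w)$ be the alternating word with the same length and first symbol as $w$. Suppose that $w$ has an even number $N$ of kinks, that $2\le N\le p^{4/3}\ell$, and that every piece has length in $[\ell,10\ell]$. Then
$$\|\mu(w)-\mu(\operatorname{alt}(w))\|\le Cp^{1/2}\Big(\frac N{p\ell}\Big)^{1/8}.\tag{4}$$
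We prove (4) after deducing the lower bound from it.

## Polynomial base

Let a bar exchange $Q$ and $R$, and define
$$F_0=1,\qquad F_{m+1}=\overline F_m\,R^{2m+1}.$$
Then $F_m$ and $\overline F_m$ are the trace laws of $V_m$ and $\overline V_m$, in an order depending on the parity of $m$. Also
$$F_{m+2}=F_mG_m,\qquad G_m=Q^{2m+1}R^{2m+3}.$$
Even and odd indices correspond to words with opposite first bits. We will show that each of the two subsequences can nevertheless be interpolated from the other.

Regard $\alpha=Q-1$ and $\beta=R-1$ as noncommuting variables, and let $f_w(m)$ be the homogeneous part of $F_m$ of degree $w$. We claim that
$$f_w(m)\text{ is a polynomial in }m\text{ of degree at most }2w.\tag{5}$$

Extend the recursion to negative $m$ in formal power series. It gives $F_{-m-1}=\overline F_{-m}Q^{2m+1}$, and hence $F_{-m}=\overline F_m$ by induction. Now induct on $w$, starting from $f_0=1$. We have
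$$f_w(m+1)-\overline{f_w(m)}=\sum_{i=1}^w\overline{f_{w-i}(m)}\binom{2m+1}{i}\beta^i,$$
and the right side is a polynomial of degree at most $2w-1$. The symmetric part $f_w+\overline{f_w}$ therefore has degree at most $2w$.

For the antisymmetric part $g=f_w-\overline{f_w}$, the sum $g(m+1)+g(m)$ is a polynomial of degree at most $2w-1$. Thus $g(m)=g_0(m)+(-1)^m\gamma$, with $g_0$ such a polynomial and $\gamma$ constant. Since $g(-m)=-g(m)$,
$$g_0(m)+g_0(-m)=-2(-1)^m\gamma\qquad(m\in\mathbb Z).$$
This forces $\gamma=0$ and proves (5).

## High-order differences at every scale

Write $\Delta F_m=F_{m+2}-F_m$. We claim that there is an absolute integer $A$ such that, for every sufficiently small fixed $c_0>0$ and $k=\lfloor c_0/p\rfloor$,
$$\|\Delta^iF_m\|\le8^{-i}\qquad(m\ge Ak,\ 0\le i\le k).\tag{6}$$
We obtain one factor $1/8$ from each of $i$ disjoint segments.

Let $K$ be a large absolute integer. Put $A=16K$ and $r=\lceil K(1+pm)\rceil$. If $c_0\le1/(16K)$, then $2rk\le m/2$. For $1\le l\le i$, let $u_l=m-2r(i-l+1)$ and
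$$S_l(h)=\prod_{j=0}^{r-1}G_{u_l+2j+2h},\qquad S_l^+(h)=\prod_{j=0}^{r}G_{u_l+2j+2h}.$$
The factors are taken in increasing order of $j$. Complex powers make both products entire functions of $h$.

**One segment.** Divide either product at $h=0$ into $O(Kp^{-1/3})$ groups of at most $\lceil p^{4/3}m\rceil$ consecutive factors. In each group, replace the last power of $R$ by the same power of $Q$, at cost at most $4p$ by (1). The resulting word either has no kinks or satisfies the hypotheses of (4) with $\ell=2m$.

It follows that $S_l(0)$ and $S_l^+(0)$ are within $CKp^{1/6}$ of $Q^t$ and $Q^{t+t'}$, where $t\ge rm$ and $0\le t'\le5m$. By (2),
$$\|S_l^+(0)-S_l(0)\|\le CKp^{1/6}+CK^{-1/2}\le1/32,$$
on choosing first $K$ and then $p_0$.

By (3), both products have norm at most $e^{CK}$ on $|h|\le1/p$. The Schwarz lemma now gives an absolute $\rho_0>0$ such that
$$\|S_l(h)\|\le2,\qquad\|S_l^+(h)-S_l(h)\|\le1/16\qquad(|h|\le\rho_0/p).$$

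**Combining the segments.** For an algebra-valued analytic function $f$, define
$$(\mathcal T_lf)(h)=S_l^+(h)f(h+1)-S_l(h)f(h).$$
Lengthening one segment by a factor translates all later segments by one step. Expanding over the set of lengthened segments gives
$$\Delta^iF_m=F_{u_1}\,(\mathcal T_1\cdots\mathcal T_i1)(0).$$

Suppose $\|f\|\le1$ on a disk about zero of radius at most $\rho_0/p$. On the disk whose radius is smaller by $33$, Cauchy's estimate gives $\|f(h+1)-f(h)\|\le1/32$. There,
$$\|\mathcal T_lf(h)\|\le\|S_l^+(h)-S_l(h)\|+2\|f(h+1)-f(h)\|\le1/8.$$
If $33c_0\le\rho_0$, we can repeat this $i\le k$ times. This proves (6).

## Interpolation and the common ending

Let $P(u)=\sum_{l<k}\binom{-1/2}{l}u^l$, whose coefficients have modulus at most one. Consider the error in Newton interpolation from one parity class to the other:
$$\mathcal E_m=F_m-P(\Delta)F_{m+1}.$$
We claim that
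$$\|\mathcal E_m\|\le5m\,2^{-k}\qquad(m\ge Ak).\tag{7}$$

First take $m\in\{Ak,Ak+1\}$. Interpolation is exact on polynomials of degree below $k$, so by (5) all homogeneous parts of degree $w<k/2$ cancel. Every $F_v$ involved is a product of at most $(A+2)^2k^2$ factors $1+\alpha$ or $1+\beta$, and $\|\alpha\|,\|\beta\|\le4p$. Its part of degree $w\ge k/2$ has norm at most
$$\frac{(4p(A+2)^2k^2)^w}{w!}\le\big(8e(A+2)^2c_0\big)^w\le64^{-w},$$
if $c_0$ is small enough. The coefficients of the $F_v$ in $\mathcal E_m$ have total modulus at most $2^k$. Hence $\|\mathcal E_m\|\le2\cdot4^{-k}$ at these two indices.

To advance by two, note that $G_{m+1}=Q^2G_mR^2$. The operator $Y\mapsto Q^4YR^4$ is within $32p$ of the identity, so
$$\|\Delta^jG_{m+1}\|\le8^{-j},\qquad G_m=\sum_{j\ge0}\binom{-1/2}{j}\Delta^jG_{m+1}.$$
Let the monomial $u^iv^j$ stand for $(\Delta^iF_{m+1})(\Delta^jG_{m+1})$. By the product rule for differences, $\mathcal E_{m+2}-\mathcal E_mG_m$ is represented by
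$$P(u)(1+v)^{-1/2}-P(u+v+uv).$$
This series has degree below $k$ in $u$. It has no terms of total degree below $k$, because both summands agree to that order with $((1+u)(1+v))^{-1/2}$. Its terms at $u=v=1/4$ have total modulus at most $16/9+16/7<5$. Thus (6) gives
$$\|\mathcal E_{m+2}\|\le\|\mathcal E_m\|+5\cdot2^{-k},$$
which proves (7).

Now let $m\ge p^{-2}$ and $t=m^3-2m-1$. For $m\le v\le2m$, the product $F_v$ ends with $R^{2v-1}$. The word with law $R^{2v-1}G_v$ has two kinks, so by (4) this law is within $Cm^{-1/8}$ of $R^{2v-1}R^{4v+4}$. Applying (2), we obtain
$$\|(\Delta F_v)R^t\|\le Cm^{-1/8}+Cm\sqrt{p/t}\le\delta,\qquad\delta=Cm^{-1/8}.$$
For $1\le l<k$, this and (6) imply
$$\|(\Delta^lF_{m+1})R^t\|\le\min(2^l\delta,8^{-l})\le2^{-l}\sqrt\delta .$$
Therefore (7) yields
$$\|F_mR^t-F_{m+1}R^t\|\le5m\,2^{-k}+\sqrt\delta.$$
Here $F_{m+1}R^t=\overline F_mR^{m^3}$, and $\|R^t-R^{m^3}\|\le Cm^{-1/2}$ by (2). This proves part (a).

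For part (b), take $m=\lfloor e^{c'/p}\rfloor$ with $c'>0$ small. The two strings have different first bits and length at most $4m^3\le e^{1/p}$. Their trace laws are at distance $e^{-\Omega(1/p)}$. Appending a common suffix to reach length $n$ cannot increase this distance. Finally, taking $T$ independent traces multiplies the distance by at most $T$, and success probability $2/3$ on both strings requires total variation at least $1/3$.

## Two-copy overlap proving (4)

**Reduction to a long last piece.** It suffices to prove the bound in (4) when $w$ has a positive even number of kinks, at most $N$, its last piece has length $H\in[N\ell/2,10N\ell]$, and its other pieces have lengths in $[\ell,10\ell]$.

Indeed, given a word as in (4), remove its kinks from the right in batches of $2,4,8,\dots$, with the last batch possibly incomplete. To remove a batch, take the suffix starting with the piece just before it and replace that suffix by its alternating version. Before the batch of nominal size $2^j\le N$, the last piece occupies $2^j-1$ original pieces. The special case therefore applies with $2^j$ in place of $N$, and the errors form a geometric series.

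Fix $w$ in this special case, and extend it by alternation to index $0$ and beyond its end. Put
$$L=p\ell,\qquad\theta=N/L\le p^{1/3},\qquad\lambda=(p\theta)^{-1/8}/100.$$
Then $L\ge2p^{-1/3}$ and $\lambda\sqrt{NL}/p\le\ell/100$.

**Hidden lengths and visible flips.** Let $0=Z_0<Z_1<\cdots$ be the retained positions. Their geometric increments can be written as
$$Z_i-Z_{i-1}=2\Gamma_i+2-\pi_i,$$
where all variables are independent, $\Pr(\Gamma_i=g)=(1-q^2)q^{2g}$ for $g\ge0$, and $\pi_i$ is Bernoulli with mean $\rho=1/(1+q)$. The trace is encoded by the flips $\xi_i=\mathbf 1[w_{Z_i}\ne w_{Z_{i-1}}]$.

Step $i$ *touches* the kink $j$ if $Z_{i-1}\le j\le Z_{i-1}+2\Gamma_i+1$. Each kink is touched at most twice, and a step touching no kink has $\xi_i=\pi_i$. Write
$$\Pr(\xi_i=1\mid Z_{i-1},\Gamma_i)=\rho+e_i.$$
Then $e_i=0$ if no kink is touched. Moreover $|e_i|\le2\rho-1\le p$ unless $Z_{i-1}+2\Gamma_i+1$ is itself a kink.

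Set $M_1=\lfloor p(|w|-2H/3)\rfloor$ and $M_2=\lfloor p(|w|-H/3)\rfloor$. The *tube* is the event
$$\Big|\sum_{l\le i}(\Gamma_l-\mathbb E\Gamma_l)\Big|\le\lambda\sqrt{NL}/p\qquad(i\le M_2).$$
Doob's inequality with fourth moments bounds its failure probability by $C\lambda^{-4}$. On the tube, $|Z_i-i/p|\le\ell/50+CpN\ell$, whatever the values of the $\pi_l$. So $Z_{M_1}$ lies beyond every kink, and $Z_{M_2}\le|w|-H/4$.

Let $\xi=(\xi_1,\dots,\xi_{M_1})$ and $\Sigma=\sum_{i\le M_2}\Gamma_i$. These data nearly suffice to simulate the complete trace. On the tube, the next $M_2-M_1$ flips are fresh Bernoulli variables. What follows them is a trace of an alternating word of length $|w|-Z_{M_2}$, starting opposite to the last retained symbol.

Replace $Z_{M_2}$ in this description by $2\Sigma+2M_2-\sum_{i\le M_2}\xi_i$. The change has size at most $2N$, and it is even because the number of kinks is even. By (2), it costs at most $CN\sqrt{p/(N\ell)}=Cp\sqrt\theta$. The same simulation applies to $\operatorname{alt}(w)$. Consequently
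$$\|\mu(w)-\mu(\operatorname{alt}(w))\|\le C\lambda^{-4}+Cp\sqrt\theta+\sum_s\big\|\mathbb E[\kappa_s(\Gamma)(\nu_\Gamma-\nu)]\big\|_1.\tag{8}$$
Here $\Gamma=(\Gamma_i)_{i\le M_1}$, $\nu_\Gamma$ is the conditional law of $\xi$, $\nu$ is the product Bernoulli$(\rho)$ law, and $\kappa_s(\Gamma)=\Pr(\text{tube},\ \Sigma=s\mid\Gamma)$.

A sum of $i$ of the $\Gamma_l$ has all atoms at most $Cp/\sqrt i$. Since $M_2-M_1\ge cNL$, we have $\kappa_s\le Cp/\sqrt{NL}$. Only $O(\lambda\sqrt{NL}/p)$ values of $s$ contribute to (8).

**The paired chain.** By Cauchy–Schwarz, the square of a summand in (8) is at most
$$\mathbb E\Big[\kappa_s(\Gamma)\kappa_s(\Gamma')\Big(\sum_\xi\frac{\nu_\Gamma(\xi)\nu_{\Gamma'}(\xi)}{\nu(\xi)}-1\Big)\Big],$$
with $\Gamma'$ an independent copy. The inner sum runs over two hidden paths. At step $i$, the pair $(\pi_i,\pi_i')$ has weight
$$\nu(\pi_i)\nu(\pi_i')\,\mathbf 1[\xi_i=\xi_i']/\nu(\xi_i).$$
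These weights total $1+e_ie_i'/(\rho(1-\rho))\le1+5|e_ie_i'|$.

Define a chain $(Z_i,Z_i')$ by drawing fresh independent $\Gamma_i,\Gamma_i'$ and then drawing $(\pi_i,\pi_i')$ from the normalized weights. If all weights vanish, take $\pi_i=\pi_i'=1$. Expectations below refer to this chain. When neither copy touches a kink, $\pi_i=\pi_i'$ is Bernoulli$(\rho)$. Call the random walk that always makes such steps the *free walk*.

Put $W=\prod_{i\le M_1}(1+5|e_ie_i'|)$. We will show that
$$\mathbb E\big[(W-1)\mathbf 1[\text{both copies obey the tube bound up to }M_1]\big]\le Cp^2\sqrt\theta.\tag{9}$$
The sum in (8) is then at most $C\lambda p\theta^{1/4}$. All three terms of (8) are thus $O(p^{1/2}\theta^{1/8})$, as (4) requires.

Let $j_1<j_2<\cdots$ be the kinks, and let $\tau_a$ be the first time both copies exceed $j_a$. Put $j_0=\tau_0=0$ and $D_i=Z_i-Z_i'$. Call $a$ *regular* if both positions at time $\tau_{a-1}$ are at most $j_{a-1}+\ell/2$. For the kink $j_a$, define
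$$\hat e_i=p\,\mathbf 1[\text{step }i\text{ touches }j_a]+\mathbf 1[Z_{i-1}+2\Gamma_i+1=j_a],$$
define $\hat e_i'$ likewise, and set
$$Y_a=\mathbf 1[a\text{ regular}]\Big(\prod_{\tau_{a-1}<i\le\tau_a}(1+5\hat e_i\hat e_i')-1\Big).$$

On the event in (9), up to time $M_1$, both copies have $2\Gamma_i+2\le\ell/10$, and $|D_i|\le\ell/25+4N\le\ell/10$. Hence every $a$ is regular, and simultaneous touches concern the same kink. On this event $W\le\prod_a(1+Y_a)$.

**One kink.** Put $\sigma=\sqrt L/p$ and $\psi(D)=(1+|D|/\sigma)^{-2}$. Condition on the history at $\tau_{a-1}$, with $a$ regular. We claim that
$$\mathbb E[Y_a\mid\text{history}]\le Cp^2L^{-1/2}\psi(D_{\tau_{a-1}}).\tag{10}$$

At most two factors in $Y_a$ differ from one, so $Y_a\le C\sum_i\hat e_i\hat e_i'$. From a state $(j_a-h,j_a-h')$, the next summand has mean at most $Cp^2q^{h+h'}$ if $h,h'\ge0$, and is zero otherwise.

Along a path on which both copies stay at or before $j_a$, only the last step can touch a kink. Such a step still has $\pi_i=\pi_i'$, and its probability is at most three times the free probability. We may therefore count visits to these states using the free walk.

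Let $X_i\in\mathbb Z^2$ be the free displacement after $i\ge1$ steps. Conditioning on the $\pi_l$ shows that its atoms are at most $Cp^2/i$. Also $\mathbb E|pX_i-(i,i)|^4\le Ci^2$. Split the walk into halves, one of which must carry at least half of any deviation. The moment bound for that half and the atom bound for the other give
$$\Pr(X_i=v)\le\frac{Cp^2}{i}\Big(1+\frac{|pv-(i,i)|}{\sqrt i}\Big)^{-4}.$$
For $i=1$ this follows directly from the geometric law.

Let $g,g'\in[\ell/2,10\ell]$ be the initial distances to $j_a$. Since $\sum_{h,h'\ge0}p^2q^{h+h'}(1+ph+ph')^4\le C$, the left side of (10) is at most
$$Cp^2\Big[e^{-L}+\sum_{i\ge1}\frac1i\Big(1+\frac{|pg-i|+|pg'-i|}{\sqrt i}\Big)^{-4}\Big].$$
The range $L/4\le i\le20L$ contributes at most $CL^{-1/2}\psi(g-g')$ to the bracket. The rest contributes $O(L^{-2})$, which is smaller because $\psi(g-g')\ge c/L$. This proves (10).

**Summing over kinks.** Condition on the history at any $\tau_{a_0}$, and let $\tau$ be the last of the times $\tau_a$. This time is bounded, and Wald's identity gives $\mathbb E(\tau-\tau_{a_0})\le CNL$.

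The increment of $D_i$ is the fresh symmetric variable $2(\Gamma_i-\Gamma_i')$, plus a correction of modulus at most one. The correction is nonzero at no more than $4N$ steps.

Let $\varphi(0)=\varphi'(0)=0$ and $\varphi''=\psi/\sigma$. This function is convex and $1$-Lipschitz. The symmetric increment has modulus in $[1/p,\sigma]$ with probability at least $c$, so it raises $\varphi(D)$ by at least $c\psi(D)/(\sigma p^2)$ in expectation. Optional stopping gives
$$\frac{c}{\sigma p^2}\,\mathbb E\sum_{\tau_{a_0}\le i<\tau}\psi(D_i)\le\mathbb E|D_\tau-D_{\tau_{a_0}}|+4N\le C\sqrt{NL}/p.$$
The expected sum is therefore at most $CL\sqrt N$.

Starting at $\tau_{a-1}$ with $a$ regular, consider the next $\lfloor cL\rfloor$ steps. With probability at least $1/2$, they touch no kink and keep $D$ within $\sigma$ of its starting value, by Markov's and Kolmogorov's inequalities. Thus
$$\mathbf 1[a\text{ regular}]\,\psi(D_{\tau_{a-1}})\le\frac CL\,\mathbb E\Big[\sum_{\tau_{a-1}\le i<\tau_a}\psi(D_i)\ \Big|\ \text{history at }\tau_{a-1}\Big].$$
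Combining these bounds with (10), for every $a_0$ we have
$$\mathbb E\Big[\sum_{a>a_0}Y_a\ \Big|\ \text{history at }\tau_{a_0}\Big]\le\varepsilon,\qquad\varepsilon=Cp^2\sqrt\theta.$$
Each $Y_a$ is determined at time $\tau_a$. Expanding the product and conditioning successively from the last factor gives
$$\mathbb E\prod_a(1+Y_a)-1\le\sum_{r\ge1}\varepsilon^r\le2\varepsilon.$$
This proves (9), and hence (4).

## A length-free upper bound

We now prove part (c), with fresh notation and any $0<p\le1$. The induction and its four-factor phase argument are those of [1]. The Gaussian window and its removal follow [2], and the base follows [5]. We start at a scale below $p$, stop at scale $1/d$, and bound every sum by its damping, so that $n$ never enters.

Let $x,y\in\{0,1\}^n$ first differ at the zero-based position $d_0<d$. A *probe* of order $k$ has parameters $s_1,\dots,s_{k-1}$ with positive real parts. Its array and difference transform are
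$$f_x(m)=\sum_{i_1<\dots<i_k=d_0+m}x_{i_1}\cdots x_{i_k}\prod_{e=1}^{k-1}\exp\big(-s_e(i_{e+1}-i_e)\big),$$
$$H(s)=\sum_{m\ge0}(f_x(m)-f_y(m))e^{-sm}.$$
Out-of-range bits are zero. The two arrays agree for $m<0$.

Put $\varrho(s)=|s|^2/\Re s$, which is subadditive by Cauchy–Schwarz. Large absolute constants $C_1,C_2,K,D$ will be chosen in that order. Set
$$b=\lceil\log_2\log_2(2d)\rceil,\quad a_0=\frac{p}{8C_1^24^b},\quad a_{j+1}=\frac{a_j^2}{2a_0},\quad B_j=\frac{D^{j+1}}{a_0}.$$
Thus $a_j=2a_02^{-2^j}$ and $a_b\le1/d$. At each stage $j\le b$ we find a probe with these properties:

- Its order is at most $4^j$.
- Its parameters satisfy $\Re s_e\ge a_j$ and $\varrho(s_e)\le4C_1^2a_0(4^j-1)$.
- $|H(s)|\ge e^{-B_j}$ at some $s$ with $a_j\le\Re s\le2a_j$ and $|\Im s|\le C_1a_j$.

**Base.** Take $k=1$. The coefficients of $H$ lie in $\{0,\pm1\}$, and the first is nonzero. The function $s^2H(s)$ has modulus at least $2$ at $s=2$, and at most $|s|^2(1+1/\Re s)\le20$ on $|s-2|<2$. Apply the submean inequality for its log modulus on the circle $|s-2|=2-a_0$. The arc $|s-a_0|\le a_0/2$ has normalized length at least $ca_0$, so it contains a point with $|H(s)|\ge e^{-C/a_0}$.

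**Window.** Write $a=a_j$, $t=a_{j+1}\le a/2$ and $B=B_j$. For large $D$, the arrays are bounded by $a^{-k}\le e^B$, and $1/t\le e^B$. Let $f,g$ be the real parts of $f_x,f_y$, or their imaginary parts, chosen to keep at least half of $|H(s)|$. Put
$$\sigma^2=KB/t^2,\qquad v(m)=e^{-m^2/(2\sigma^2)},\qquad J(z)=\sum_{m\ge0}(f-g)(m)v(m)e^{-zm}.$$
For a standard normal variable $Z$, exponential tilting gives
$$\mathbb E\big[J(s-Z/\sigma)\mathbf 1_{|Z|\le\sigma a/2}\big]=\sum_{m\ge0}(f-g)(m)e^{-sm}\Pr\big(|Z+m/\sigma|\le\sigma a/2\big).$$
Splitting at $m=\sigma^2a/4$ shows that replacing these probabilities by one costs at most $e^{3B-KB/8}$. Hence $|J(s')|\ge e^{-2B}$ for some $s'$ with $|s'-s|\le a/2$.

Let $F(\theta)=\sum_mf(m)v(m)e^{-i\theta m}$, and define $G$ from $g$. Both are bounded by $e^{3B}$, and $|J|\le2e^{3B}$ on the right half-plane. By the Poisson inequality at $s'$, the symmetric set
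$$\mathcal G=\{\theta\in[-a,a]:|F(\theta)-G(\theta)|\ge e^{-C_2B}\}$$
omits measure at most $a/10$, for a constant $C_2$ depending only on $C_1$.

**Phase step.** Put $\Lambda=e^{-(5C_2+5)B}$. We claim that there are $r\in\{2,3,4\}$ and $\theta_1,\dots,\theta_r\in[-a,a]$ with
$$\Big|\sum_l\theta_l\Big|\le t,\qquad\Big|\prod_lF(\theta_l)-\prod_lG(\theta_l)\Big|\ge\Lambda.\tag{11}$$
Suppose not. The pairs $(\theta,-\theta)$ give $|F|\ge e^{-C_2B}/4$ on $\mathcal G$. Put $U=G/F$ there. Every product of two to four values of $U$ with total frequency in $[-t,t]$ is then within $\varepsilon=256\Lambda e^{4C_2B}$ of one.

Choose $\xi\in\mathcal G\cap(0,a/2]$ and a chain $0=\xi_0<\dots<\xi_N=\xi$ with steps at most $t$ and $N\le e^B$. For each $l$, choose $\alpha_l$ with $\alpha_l,\alpha_l+\xi_l\in\mathcal G$, and put $P_l=U(\alpha_l+\xi_l)U(-\alpha_l)$. The numbers
$$P_0,\qquad P_l\overline{P_{l-1}},\qquad P_N\overline{U(\xi)},\qquad|U(\xi)|^2$$
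are all within $\varepsilon$ of one. Adding arguments gives $|U(\xi)-1|\le Ce^B\varepsilon$. But $\xi\in\mathcal G$ gives $|U(\xi)-1|\ge e^{-(C_2+3)B}$, a contradiction.

**Return to a probe.** Expand the products in (11), and split according to which summation index is largest, breaking ties by label. One class has discrepancy at least $\Lambda/4$. Write its largest index as $m$ and the others as $m-h_l$, with $h_l\ge0$.

The function
$$e^{t(m+\sum_lh_l)}\,v(m)\prod_{l<r}v(m-h_l)$$
is a translated Gaussian on $\mathbb R^r$. It is the Fourier transform of a measure whose modulus is $e^{O(KB)}$ times a centered Gaussian law of covariance $O(\sigma^{-2})$. For a large absolute $C_1$, independent of $K$, the mass outside the cube of radius $(C_1-1)t$ is at most $e^{-KB}$.

Insert this representation. Terms with $m<0$ cancel, so the discrepancy at each frequency is at most $2e^{4B}(2/t)^4\le e^{9B}$. For $K$ large in terms of $C_2$, the frequencies outside the cube are negligible. Some frequency inside it therefore gives discrepancy at least $e^{-CKB}$, with weight
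$$e^{-s_*m}\prod_{l<r}e^{-s_l^*h_l},\qquad\Re s_*=\Re s_l^*=t,\quad|\Im s_*|\le C_1t,\quad|\Im s_l^*|\le C_1a.$$

Write each real or imaginary part using the old probe and its conjugate. Then split by the ordering of all selected positions, including ties. There are $e^{O(k)}$ terms, and each is a probe of order at most $4k$, since $x_i^2=x_i$.

Each new gap parameter is a sum of at most four old parameters or their conjugates and at most three of the $s_l^*$. This sum is nonempty: a copy containing the left end of the gap either continues past it, or ends there and contributes some $s_l^*$. Since $\varrho(s_l^*)\le2C_1^2a^2/t=4C_1^2a_0$, the parameter bounds hold at stage $j+1$. For large $D$, one term has $|H(s_*)|\ge e^{-DB}$. This completes the induction.

**Reading the probe from traces.** At stage $b$, write $a=a_b$. Each $s'\in\{s,s+s_1,\dots,s+s_{k-1}\}$ has $\Re s'\ge a$ and $\varrho(s')\le p/2$. For $z=e^{-s'}$,
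$$p^2-|z-q|^2=p(1-|z|^2)-q|1-z|^2\ge p\Re s'-|s'|^2\ge pa/2.$$
List these values of $z$ as $z_0,\dots,z_{k-1}$. The numbers $\lambda_e=(z_e-q)/p$ have modulus at most $1-a/4$.

Let $M_x(t_1,\dots,t_k)$ be the expected product of the indicated bits of a trace padded with zeros. The numbers of survivors in disjoint gaps are independent binomials, so
$$\sum_{t_1<\dots<t_k}(M_x-M_y)(t_1,\dots,t_k)\,\lambda_0^{t_1}\prod_{e\ge1}\lambda_e^{t_{e+1}-t_e-1}=p^kz_0^{d_0}H(s)\prod_{e\ge1}z_e^{-1}.$$
The right side has modulus at least $p^ke^{-2-B_b}$. The weights on the left have total modulus at most $(4/a)^k$. Those with $t_k\ge L$ total at most $(8/a)^k(1-a/8)^{L-k}$.

Since $k\log(1/(pa))=O(B_b)$, there are $L=O(B_b/a)$ and $\delta=e^{-O(B_b)}$, depending only on $d$ and $p$, such that some product of bits among the first $L$ trace positions separates $x$ and $y$ by $\delta$ in expectation.

By Hoeffding's inequality, $O(L/\delta^2)$ traces estimate all $2^L$ such expectations within $\delta/3$, with probability at least $2/3$. Output the first $d$ bits of any string whose expectations are all within $\delta/3$ of the estimates. When the estimates are accurate, the true string qualifies and no string with a different prefix does. The logarithm of the sample count is $O(B_b)=O(p^{-1}(1+\log d)^C)$, which proves part (c). ∎

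## References

[1] OpenAI. *A latest-anchor induction with spectrally compact masks for worst-case trace reconstruction.* Preprint, github.com/openai/math, 2026.

[2] OpenAI. *Uniform quasipolynomial-time trace reconstruction.* Preprint, github.com/openai/math, 2026.

[3] OpenAI. *Quantitative lower bounds for trace reconstruction.* Preprint, github.com/openai/math, 2026.

[4] A. Burudgunte, P. Valiant and H. Wang. *Quasipolynomial trace reconstruction.* arXiv:2607.04073.

[5] A. De, R. O'Donnell and R. A. Servedio. *Optimal mean-based algorithms for trace reconstruction.* STOC 2017; arXiv:1612.03148.

[6] N. Holden and R. Lyons. *Lower bounds for trace reconstruction.* Ann. Appl. Probab. 30 (2020), 503–525.

[7] Z. Chase. *New lower bounds for trace reconstruction.* Ann. Inst. H. Poincaré Probab. Statist. 57 (2021), 627–643.

[8] M. Dudík and L. J. Schulman. *Reconstruction from subsequences.* J. Combin. Theory Ser. A 103 (2003), 337–348.

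[9] J. Rivkin, G. Valiant and P. Valiant. *A generalized trace reconstruction problem: recovering a string of probabilities.* STOC 2025.

[10] G. S. Uhrig. *Keeping a quantum bit alive by optimized π-pulse sequences.* Phys. Rev. Lett. 98 (2007), 100504.

[11] W. Yang and R.-B. Liu. *Universality of Uhrig dynamical decoupling for suppressing qubit pure dephasing and relaxation.* Phys. Rev. Lett. 101 (2008), 180403.

[12] E. Arias-Castro, E. J. Candès, H. Helgason and O. Zeitouni. *Searching for a trail of evidence in a maze.* Ann. Statist. 36 (2008), 1726–1757.
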